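# Iterated information closures of linear and exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closures in information divergence are not idempotent. This paper determines how many times they must be iterated to close a linear or an exponential family. The I-closure of the family of all probability measures on $\mathbb R^d$ with a given mean stabilizes after exactly $\omega\cdot d$ steps. Every stage is described through iterated exponential moments, and the generalized I-projections to it are identified. The reverse I-closure of a full exponential family on $\mathbb R^d$ stabilizes after at most $\max\{1,d-1\}$ steps, a bound attained in each dimension. The main tools are a transfinite sequence of convex cones attached to a measure, and the centerpoint theorem applied to densities.

*Key words and phrases.* Centerpoint, convex core, exponential family, I-projection, information topology, linear family, sequential order.

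## 1. Introduction

The information divergence of a probability measure (pm) $P$ from a pm $Q$ is
$$D(P\|Q)=\int\ln\frac{dP}{dQ}\,dP$$
if $P\ll Q$, and $+\infty$ otherwise. A set of pm's in place of either argument indicates the infimum over that set.

**1.1. Information closures.** Following Csiszár and Matúš [5], the *I-closure* and the *rI-closure* of a set $\mathcal S$ of pm's are
$$cl_I(\mathcal S)=\{Q: D(\mathcal S\|Q)=0\},\qquad cl_{rI}(\mathcal S)=\{P: D(P\|\mathcal S)=0\}.$$
If $\mathcal S$ is convex and $D(\mathcal S\|Q)$ is finite, all minimizing sequences converge to one pm in $cl_I(\mathcal S)$, the *generalized I-projection* of $Q$ to $\mathcal S$ [14]. The rI-closure plays the same role for log-convex sets, and it contains the generalized maximum-likelihood estimates of an exponential family [5].

Closing a set once need not make it closed, even if it is a linear family [5, Example 3] or an exponential family [6]. We ask how many closures are needed, and what is finally obtained.

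For either operation put $cl^0(\mathcal S)=\mathcal S$ and $cl^{\alpha+1}(\mathcal S)=cl(cl^\alpha(\mathcal S))$, and take unions at limit ordinals. The least $\alpha$ with $cl^{\alpha+1}(\mathcal S)=cl^\alpha(\mathcal S)$ is called the *I-order*, respectively *rI-order*, of $\mathcal S$. The set reached then is the smallest closed superset of $\mathcal S$, its *I-closed* or *rI-closed hull*.

Let $\mathcal L_a$ be the linear family of all pm's on $\mathbb R^d$ with mean $a$. Write $e_1=\exp$ and $e_{j+1}=\exp\circ\, e_j$, and let $\omega\cdot d=\omega+\dots+\omega$ with $d$ summands.

**Theorem 1.** *For $d\geqslant1$ and $a\in\mathbb R^d$, the I-order of $\mathcal L_a$ equals $\omega\cdot d$. A pm $Q$ belongs to the I-closed hull of $\mathcal L_a$ if and only if*
$$\int\langle\vartheta,x-a\rangle\,dQ\geqslant0$$
*for each $\vartheta\in\mathbb R^d$ such that $\int e_j(\langle\vartheta,x\rangle)\,dQ$ is finite for all $j\geqslant1$.*

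For a finite nonzero Borel measure $\mu$ on $\mathbb R^d$, let $\Lambda(\vartheta)=\Lambda_\mu(\vartheta)=\ln\int e^{\langle\vartheta,x\rangle}d\mu$. The full exponential family $\mathcal E=\mathcal E_\mu$ consists of the pm's $Q_\vartheta$ with $\mu$-densities $e^{\langle\vartheta,x\rangle-\Lambda(\vartheta)}$, where $\vartheta\in dom(\Lambda)=\{\Lambda<\infty\}$. For $\Xi\subseteq dom(\Lambda)$ put $\mathcal E_\Xi=\{Q_\vartheta:\vartheta\in\Xi\}$. No regularity conditions are imposed on $\mu$.

**Theorem 2.** *(i) If $\Xi$ is nonempty and convex, the rI-order of $\mathcal E_\Xi$ is at most $\dim\Xi$.*

*(ii) The rI-order of a full exponential family on $\mathbb R^d$ is at most $\max\{1,d-1\}$.*

*For every $d\geqslant1$ both bounds are attained, the first one with $\dim\Xi=d$.*

*Remark 1.* On the line, the pm with density proportional to $1/e_j(|x|)$ has mean $0$. By Theorem 3 below, it enters the iterated I-closures of $\mathcal L_a$, $a\neq0$, exactly at step $j+1$. Thus each closure removes one exponential from the tail condition that protects the mean. In higher dimensions the protected directions form a cone. After $\omega$ steps a part of its boundary may survive, and the process starts again there.

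**1.2. Structure of the paper.** Section 2 recalls the facts to be used and introduces the tail cones of a pm. Section 3 contains auxiliary results about these cones. Section 4 describes all iterated I-closures of $\mathcal L_a$ and the projections to them, and Section 5 describes the iterated rI-closures of $\mathcal E_\Xi$. These descriptions give the upper bounds in Theorems 1 and 2. The lower bounds come from the examples in Section 6. Arbitrary measurable spaces are discussed in Section 7. Two lemmas needed in Section 5 are proved in the Appendix.

**1.3. Previous results.** Csiszár [1] showed that divergence balls do not form the base of a topology. The I-closed sets are nevertheless the closed sets of a topology, the *I-topology*, and likewise in the reverse case, see Harremoës [9]. The hulls considered here are the closures in these topologies. Weis [15] proved that both closure operations are idempotent on the state spaces of matrix algebras.

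Generalized I-projections under constraints on the mean were described in [3] and [5]. The case $\alpha=0$ of Theorem 3 is contained in [5, Lemma 4, Theorem 3], and the description of the first I-closure follows from it. In [5, Example 3], Gaussian pm's of nonzero mean are shown to lie in the second I-closure of $\mathcal L_0$ but not in the first.

Whether $cl_{rI}(\mathcal E)$ is always rI-closed was asked in [5, Remark 7], and a counterexample was given in [6]. By Theorem 2, such an example requires $d\geqslant3$. The variation closure and the first rI-closure of $\mathcal E_\Xi$ were determined in [7]; the case $k=1$ of Theorem 4 is a restatement of [7, Theorem 3(ii)]. We know of no earlier determination of the order, or description of the higher closures, for either kind of family.

The question has a classical analogue for weak\* derived sets in dual Banach spaces. For convex sets in that setting see Silber [13] and Ostrovskii [10].

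## 2. Extensions and tail cones

Until Section 7, all measures are Borel measures on Euclidean spaces. For a convex set $C$, we write $cl(C)$ for its closure, $ri(C)$ for its relative interior, and $lin(C)$ for the linear space parallel to its affine hull. Faces are nonempty. For a pm $P$ let
$$m_P(\vartheta)=\int\langle\vartheta,x\rangle\,dP,$$
and let $M(P)$ be the linear space of those $\vartheta$ for which the integrand is integrable.

The *convex core* $cc(\mu)$ and the *convex support* $cs(\mu)$ are the intersections of all convex Borel sets, respectively convex closed sets, of full measure. For a face $F$ of $cc(\mu)$, the full exponential family based on the restriction of $\mu$ to $cl(F)$ is denoted by $\mathcal E^F$, and its members by $Q_{F,\vartheta}$. The *parameters* $\vartheta$ of a given member form a coset of $lin(F)^\perp$. Its $\mu$-density is always taken to be the exponential of an affine function on $cl(F)$, and zero elsewhere. The *extension* $ext(\mathcal E)$ is the union of the families $\mathcal E^F$.

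The following results of Csiszár and Matúš will be used.

**(F1)** $cl(cc(\mu))=cs(\mu)$. The members of $\mathcal E^F$ have convex core $F$. For faces $F,G$ of $cc(\mu)$, $\mu(cl(F)\cap cl(G))=\mu(cl(F\cap G))$ [4, Lemmas 1 and 3, Corollary 4].

**(F2)** For a pm $Q$, the convex function $H(b)=D(\mathcal L_b\|Q)$ is finite exactly on $cc(Q)$, and its convex conjugate is $\Lambda_Q$ [5, Lemmas 1 and 3].

**(F3)** $ext(\mathcal E)$ is rI-closed [5, Theorem 2].

**(F4)** $D(Q_{F,\theta}\|Q_{G,\vartheta})$ is finite if and only if $F\subseteq G$ and $\vartheta-\theta\in M(Q_{F,\theta})$. This follows from (F1) and [7, Lemma 5 and (5)].

**(F5)** Let $F\subseteq G$ and $Q_{G,\vartheta_n}\to Q_{F,\theta}$ in variation. Then the distance of $\vartheta_n$ from $\theta+lin(F)^\perp$ tends to $0$, by [7, Corollary 1] applied to the conditionings on $cl(F)$. If the divergences $D(Q_{F,\theta}\|Q_{G,\vartheta_n})$ are finite, they tend to $0$ [7, Corollary 4].

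Call a function $h$ *$j$-light* under a pm $Q$ if $\int e_j(th)\,dQ<\infty$ for some $t>0$. Since $e_j$ is positive, increasing and convex, the $j$-light functions form a convex cone that is closed under maxima and contains all functions bounded above. The *tail cones* of $Q$ are
$$K_j(Q)=\{\vartheta:\langle\vartheta,\cdot\rangle\text{ is $j$-light under }Q\},\qquad K_\infty(Q)=\bigcap_{j\geqslant1}K_j(Q).$$
They decrease in $j$ and do not change when $Q$ is shifted.

As $e_{j+1}(tu)=e_j(e^{tu})\geqslant e_j(u)$ for large $u$, the function $e_j(\langle\vartheta,x\rangle)$ is $Q$-integrable whenever $\vartheta\in K_{j+1}(Q)$. Hence $K_2(Q)\subseteq dom(\Lambda_Q)\subseteq K_1(Q)$, and $K_\infty(Q)$ is the set of vectors $\vartheta$ appearing in Theorem 1. On $K_1(P)$ the function $m_P$ takes values in $[-\infty,\infty)$. Therefore,

$$\text{if } m_P\geqslant0\text{ on a set }K\subseteq K_1(P),\text{ then } cl(K)\subseteq M(P)\text{ and }m_P\geqslant0\text{ on }cl(K).\tag{1}$$

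Omitting the argument $Q$, define
$$N_0=\mathbb R^d,\qquad N_{i+1}=\bigcap_{j\geqslant1}cl(N_i\cap K_j).$$
For an ordinal $\alpha=\omega\cdot i+j$, where $i,j\geqslant0$ are integers, put
$$C_\alpha=\begin{cases}N_i,& j=0,\\ cl(N_i\cap K_{j+1}),& j\geqslant1.\end{cases}$$
These closed convex cones contain $K_\infty$ and decrease in $\alpha$. At a limit ordinal, $C_\alpha$ is the intersection of its predecessors.

## 3. Auxiliary results

We shall use the standard variational inequality
$$\int h\,dP\leqslant D(P\|Q)+\ln\int e^h\,dQ,\tag{2}$$
valid if $h$ is nonnegative or $P$-integrable.

**Lemma 1.** *(i) If $D(P\|Q)$ is finite, then $K_{j+1}(Q)\subseteq K_j(P)$ and $N_i(Q)\subseteq N_i(P)$ for all $j\geqslant1$, $i\geqslant0$.*

*(ii) For every pm $Q$ on $\mathbb R^d$ there is $j\geqslant1$ with $N_{d-1}\cap K_j\subseteq cl(K_\infty)$. In particular, $N_d=cl(K_\infty)$.*

*Proof.* (i) Apply (2) to $h=e_j(t\langle\vartheta,x\rangle)$. The second inclusion follows from the first by induction on $i$.

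(ii) Suppose $\dim N_{i+1}=\dim N_i$ for some $i<d-1$. Then the cones $N_{i+1}\subseteq cl(N_i\cap K_j)\subseteq N_i$ have the same span, so $ri(N_{i+1})\subseteq ri(N_i\cap K_j)\subseteq K_j$ for each $j$. Thus $N_{d-1}\subseteq N_{i+1}\subseteq cl(K_\infty)$.

Otherwise $\dim N_{d-1}\leqslant1$. A line contains only finitely many convex cones, so the decreasing sequence $N_{d-1}\cap K_j$ eventually equals its intersection $K_\infty$. □

Let $\mathcal P$ be the set of pm's $Q$ with $0\in ri(cs(Q))=ri(cc(Q))$.

**Lemma 2.** *The set $\mathcal P$ is I-closed. It contains every pm $Q$ with $m_Q\geqslant0$ on $K_\infty(Q)$, and in particular it contains $\mathcal L_0$.*

*Proof.* If $Q\notin\mathcal P$, separation gives $\vartheta$ such that $\langle\vartheta,x\rangle\leqslant0$ $Q$-a.s., while the hyperplane $Y=\{x:\langle\vartheta,x\rangle=0\}$ has $Q(Y)<1$. Then $\vartheta\in K_\infty(Q)$ and $m_Q(\vartheta)<0$. Moreover, each $P\in\mathcal P$ with $P\ll Q$ is concentrated on $Y$. Hence $D(\mathcal P\|Q)\geqslant-\ln Q(Y)>0$. □

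**Lemma 3.** *Fix $Q\in\mathcal P$ and put $Z=lin(cc(Q))^\perp$. For closed convex cones $C\supseteq Z$, let $v(C)=\sup_{\vartheta\in C}[-\Lambda_Q(\vartheta)]$ and $C^*=\{b:\langle\vartheta,b\rangle\geqslant0\text{ for all }\vartheta\in C\}$.*

*(i) The supremum is finite and attained, and $v(C)=\inf_{b\in C^*}D(\mathcal L_b\|Q)$.*

*(ii) If such cones $C^{(n)}$ decrease to $C$, then $v(C^{(n)})\to v(C)$.*

*(iii) $v(C)=0$ if and only if $m_Q\geqslant0$ on $C\cap K_1(Q)$.*

*Proof.* (i) The cone $C^*$ lies in $Z^\perp$, and $cc(Q)$ is a neighbourhood of $0$ in $Z^\perp$. Their relative interiors therefore intersect. The assertion follows from (F2) and Fenchel's duality theorem [12, Theorem 31.1].

(ii) Since $\Lambda_Q$ is invariant under shifts by $Z$, the maximizers can be taken in the set $\{\vartheta\in Z^\perp:\Lambda_Q(\vartheta)\leqslant0\}$. This set is closed by lower semicontinuity. It is bounded because $\Lambda_Q(\vartheta)\geqslant\langle\vartheta,b\rangle-H(b)$, with $H$ finite near $0$ in $Z^\perp$. A limit point of the maximizers lies in $C$, and lower semicontinuity gives $v(C)\geqslant\lim v(C^{(n)})$. The opposite inequality is trivial.

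(iii) For $\vartheta\in K_1(Q)$, the convex function $t\mapsto\Lambda_Q(t\vartheta)$ vanishes at $0$ and has right derivative $m_Q(\vartheta)$ there. For other $\vartheta$ it is infinite when $t>0$. □

Since $Z\subseteq K_\infty(Q)$, Lemma 3 applies to all the cones $C_\alpha(Q)$.

The next lemma shows that the loss of one exponential in Lemma 1(i) does occur. For a single direction this is the familiar duality between the Orlicz spaces $L\log L$ and $L_{\exp}$. We need it for uncountably many directions at once.

**Lemma 4.** *Let $j\geqslant1$. Let $A\subseteq\mathbb R^d$ be a countable union of compact convex sets, invariant under positive scaling and disjoint from $K_{j+1}(Q)$. Then there is a pm $R\geqslant Q/2$ with $D(R\|Q)<\infty$ and $A\cap K_j(R)=\emptyset$.*

*Proof.* We may assume $A\neq\emptyset$. Let $\mathcal R$ be the convex set of compactly supported pm's $R$ with $D(R\|Q)\leqslant2$, and write $\phi(\vartheta,R)=\int e_j(\langle\vartheta,x\rangle)\,dR$. We claim that $\sup_{R\in\mathcal R}\phi(\vartheta,R)=\infty$ for $\vartheta\in A$.

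Suppose the supremum is $c<\infty$, and put $g=e_j(\langle\vartheta,x\rangle)$. Take $s>c$ such that $E=\{g>s\}$ has probability $q=Q(E)>0$, and let $\varepsilon=1/\max\{1,\ln(1/q)\}$. By convexity of divergence, the pm
$$(1-\varepsilon)Q(\cdot|U)+\varepsilon Q(\cdot|E\cap U)$$
belongs to $\mathcal R$ if $U$ is a large ball. Hence $\varepsilon s\leqslant c$, which gives $q\leqslant e^{-s/c}$. Consequently $e^{g/(2c)}$ is $Q$-integrable. As $e_j(u/2)\leqslant e_j(u)/(2c)$ for large $u$, we get $\vartheta\in K_{j+1}(Q)$, a contradiction.

Write $A=\bigcup_{n\geqslant1}B_n$ with nonempty compact convex sets $B_n$, each repeated infinitely often. On $B_n\times\mathcal R$ the function $\phi$ is finite, continuous and convex in $\vartheta$, and affine in $R$. By Fan's minimax theorem [8], the minimum over $B_n$ and the supremum over $\mathcal R$ can be interchanged. Thus some $R_n\in\mathcal R$ satisfies $\phi(\cdot,R_n)\geqslant2^n$ on $B_n$.

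The pm $R=\frac12Q+\sum_{n\geqslant1}2^{-n-1}R_n$ has $D(R\|Q)\leqslant1$, and $\phi(\cdot,R)$ is infinite on $A$. Scale invariance of $A$ completes the proof. □

The pm $R$ of Lemma 4 might have $m_R=-\infty$ in directions where a finite mean is required. We prevent this by damping $Q$ first.

**Lemma 5.** *Let $l\geqslant2$ and $\kappa\in N_i(Q)\cap K_l(Q)$. Let $Q'$ be the pm with $Q$-density proportional to $\min\{1,e^{\langle\kappa,x\rangle}\}$. Then*
$$N_i(Q')=N_i(Q),\qquad N_i(Q)\cap K_l(Q')\subseteq cl\big(N_i(Q)\cap K_l(Q)\big).$$

*Proof.* We first show that for any closed convex cone $N$ and $n\geqslant2$,
$$\kappa\in cl(N\cap K_n(Q))\quad\text{implies}\quad N\cap K_n(Q')\subseteq cl(N\cap K_n(Q)).\tag{3}$$
Given $\varepsilon>0$, choose $u_0$ with $e_{n-1}'(u_0)\geqslant1/\varepsilon$. If $w\geqslant0$ and $u-\varepsilon w\geqslant u_0$, then $e_{n-1}(u)\geqslant e_{n-1}(u-\varepsilon w)+w$. Hence
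$$e_n(u-\varepsilon w)\leqslant e_n(u_0)+e_n(u)e^{-w},\qquad u\in\mathbb R,\ w\geqslant0.$$
Let $\vartheta\in N\cap K_n(Q')$, scaled so that $e_n(\langle\vartheta,x\rangle)$ is $Q'$-integrable. By the last inequality,
$$h(x)=\langle\vartheta,x\rangle+\varepsilon\min\{0,\langle\kappa,x\rangle\}$$
is $n$-light under $Q$. Take $\tau\in ri(N\cap K_n(Q))$. Then also $\kappa+\tau\in N\cap K_n(Q)$, so
$$\langle\vartheta+\varepsilon(\kappa+\tau),x\rangle=h(x)+\varepsilon\max\{\langle\tau,x\rangle,\langle\kappa+\tau,x\rangle\}$$
is $n$-light under $Q$. Thus $\vartheta+\varepsilon(\kappa+\tau)\in N\cap K_n(Q)$, and letting $\varepsilon\to0$ proves (3).

Suppose $N_s(Q')=N_s(Q)$ for some $s<i$, as is true for $s=0$. Since $\kappa\in N_{s+1}(Q)$, (3) applies to $N=N_s(Q)$ and all $n\geqslant2$. It yields $N_{s+1}(Q')\subseteq N_{s+1}(Q)$, and Lemma 1(i) gives equality. This proves the first assertion. The second is (3) with $N=N_i(Q)$ and $n=l$. □

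## 4. Iterated I-closures of linear families

In this section $\mathcal L^\alpha=cl_I^\alpha(\mathcal L_a)$, and $Q_\vartheta$ denotes a member of $\mathcal E_Q$. The projection of $Q$ to $\mathcal L^\alpha$ turns out to be an exponential tilt of $Q$, with the parameter confined to the cone $C_\alpha(Q)$.

**Theorem 3.** *Let $\alpha=\omega\cdot i+j$ with integers $i,j\geqslant0$.*

*(i) If $j\geqslant1$, then $\mathcal L^\alpha$ consists of the pm's $Q$ that satisfy*
$$\int\langle\vartheta,x-a\rangle\,dQ\geqslant0,\qquad\vartheta\in N_i(Q)\cap K_j(Q).\tag{4}$$

*(ii) If $a\in ri(cs(Q))$, then*
$$D(\mathcal L^\alpha\|Q)=\max_{\vartheta\in C_\alpha(Q)}\,[\langle\vartheta,a\rangle-\Lambda_Q(\vartheta)].\tag{5}$$
*For each maximizer $\vartheta^*$, the pm $Q_{\vartheta^*}$ is the generalized I-projection of $Q$ to $\mathcal L^\alpha$:*
$$D(P\|Q)\geqslant D(P\|Q_{\vartheta^*})+D(\mathcal L^\alpha\|Q),\qquad P\in\mathcal L^\alpha.\tag{6}$$

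*Remark 2.* The other positions of $a$ reduce to (ii). By Lemma 2 and a shift, each $P\in\mathcal L^\alpha$ has $a\in ri(cc(P))$. If $P\ll Q$, then $cc(P)\subseteq cc(Q)$. Thus $D(\mathcal L^\alpha\|Q)$ is infinite when $a\notin cc(Q)$. If $a\in ri(F)$ for a face $F$ of $cc(Q)$, then every such $P$ has $cc(P)\subseteq F$. One applies (ii) to $Q(\cdot|cl(F))$ and adds $-\ln Q(cl(F))$ to the value in (5).

*Proof of Theorem 3.* After a shift, $a=0$. By Lemma 2, all the sets $\mathcal L^\alpha$ are contained in $\mathcal P$. We prove (i) and (5) by induction on $\alpha$, together with the assertion
$$P\in\mathcal L^\alpha,\ D(P\|Q)<\infty\quad\Longrightarrow\quad 0\leqslant m_P<\infty\ \text{ on } C_\alpha(Q).\tag{7}$$
For such $P$ and for $\vartheta\in C_\alpha(Q)\cap dom(\Lambda_Q)$, (7) implies
$$D(P\|Q)=D(P\|Q_\vartheta)+m_P(\vartheta)-\Lambda_Q(\vartheta)\geqslant D(P\|Q_\vartheta)-\Lambda_Q(\vartheta).$$
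Hence (7) gives the inequality $\geqslant$ in (5), and (7) and (5) together give (6).

For $\alpha=0$, (7) is trivial and (5) is Lemma 3(i). At a limit ordinal, $\mathcal L^\alpha$ is the union and $C_\alpha(Q)$ the intersection of the predecessors. Then (7) is inherited, and (5) follows from Lemma 3(ii).

Let now $\alpha=\beta+1$, that is, $j\geqslant1$. By (5) for $\beta$ and Lemma 3(iii), $Q\in\mathcal L^\alpha$ if and only if $Q\in\mathcal P$ and $m_Q\geqslant0$ on $C_\beta(Q)\cap K_1(Q)$. The latter condition is (4) if $j=1$, and is equivalent to (4) by (1) if $j\geqslant2$. As (4) implies $Q\in\mathcal P$ by Lemma 2, assertion (i) holds for $\alpha$.

Put $K=N_i(Q)\cap K_{j+1}(Q)$ and $C=cl(K)=C_\alpha(Q)$. If $D(P\|Q)$ is finite, then $K\subseteq N_i(P)\cap K_j(P)$ by Lemma 1(i). Thus (7) follows from (i) and (1).

It remains to prove $D(\mathcal L^\alpha\|Q)\leqslant v(C)$ for $Q\in\mathcal P$. Choose $\kappa\in ri(K)$ and form $Q'$ as in Lemma 5. By that lemma, $A=N_i(Q)\setminus C$ is disjoint from $K_{j+1}(Q')$. This set is invariant under positive scaling. It is also the union of the intersections of $N_i(Q)$ with the closed rational balls that miss $C$. Lemma 4, applied to $Q'$, gives a pm $R$ with
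$$R\geqslant Q'/2,\qquad D(R\|Q')<\infty,\qquad N_i(Q)\cap K_j(R)\subseteq C.\tag{8}$$
Since $dQ'/dQ$ is bounded, $D(R\|Q)$ is finite.

For $\tau\in lin(K)$ and small $t>0$ we have $\kappa\pm t\tau\in K\subseteq dom(\Lambda_Q)$. Hence $e^{t|\langle\tau,x\rangle|}$ is $Q'$-integrable, and $\tau\in M(R)$ by (2). Thus $m_R=\langle\cdot,b\rangle$ on $lin(K)$ for some vector $b$. As $R\ll Q$, the function $m_R$ vanishes on $Z=lin(cc(Q))^\perp\subseteq K$, so $b\in Z^\perp$. Therefore $-\delta b\in cc(Q)$ for a small $\delta>0$. By (F2), there is a pm $R_1$ with mean $-\delta b$ and $D(R_1\|Q)<\infty$. The pm
$$R_2=(R_1+\delta R)/(1+\delta)$$
has finite divergence from $Q$, and $m_{R_2}=0$ on $C$.

Let $P$ be any pm with mean in $C^*$, and put $P_\varepsilon=(1-\varepsilon)P+\varepsilon R_2$, $0<\varepsilon<1$. Then $m_{P_\varepsilon}\geqslant0$ on $C$. Both $R$ and $Q'$ are bounded by multiples of $P_\varepsilon$. Hence $K_j(P_\varepsilon)\subseteq K_j(R)$, and $N_i(P_\varepsilon)\subseteq N_i(Q')=N_i(Q)$ by Lemmas 1(i) and 5. Now (8) gives $N_i(P_\varepsilon)\cap K_j(P_\varepsilon)\subseteq C$, so $P_\varepsilon\in\mathcal L^\alpha$ by (i). It follows that
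$$D(\mathcal L^\alpha\|Q)\leqslant(1-\varepsilon)D(P\|Q)+\varepsilon D(R_2\|Q).$$
Let $\varepsilon\to0$, take the infimum over $P$, and use Lemma 3(i). □

*Proof of Theorem 1.* Let $a=0$, and let $\mathcal M$ be the set of pm's $Q$ with $m_Q\geqslant0$ on $K_\infty(Q)$. Theorem 3(i) gives $\mathcal L^{\omega\cdot d+1}\subseteq\mathcal M$. If $Q\in\mathcal M$, then by (1) and Lemma 1(ii), $m_Q\geqslant0$ on $N_{d-1}(Q)\cap K_j(Q)$ for some $j\geqslant1$. Thus $Q\in\mathcal L^{\omega\cdot(d-1)+j}$, and we conclude that
$$\mathcal L^{\omega\cdot d+1}\subseteq\mathcal M\subseteq\mathcal L^{\omega\cdot d}.$$
Hence the hull is $\mathcal M$ and the order is at most $\omega\cdot d$. By Example 1 in Section 6, it is not smaller. □

**Corollary 1.** *If $a\in ri(cs(Q))$, the minimum of $D(\cdot\|Q)$ over the I-closed hull of $\mathcal L_a$ is attained uniquely, at $Q_{\vartheta^*}$, where $\vartheta^*$ maximizes $\langle\vartheta,a\rangle-\Lambda_Q(\vartheta)$ over $cl(K_\infty(Q))$.*

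If $e^{t\|x\|}$ is $Q$-integrable for some $t>0$, then $D(P_n\|Q)\to0$ implies convergence of the means [2, Lemma 3.1]. Topological continuity at $Q$ requires much more.

**Corollary 2.** *On the set of pm's that have a mean, with the relative I-topology, the mean is continuous at $Q$ if and only if $\int e_j(\|x\|)\,dQ<\infty$ for all $j\geqslant1$.*

*Proofs of Corollaries 1 and 2.* Take $\alpha=\omega\cdot d$, so that $C_\alpha=cl(K_\infty)$ by Lemma 1(ii). By (6), $Q_{\vartheta^*}$ is the limit of every minimizing sequence and lies in $cl_I(\mathcal L^\alpha)=\mathcal L^\alpha$. It attains the minimum by lower semicontinuity of divergence. This proves Corollary 1.

The condition in Corollary 2 means $K_\infty(Q)=\mathbb R^d$. If it fails, some $b\neq0$ satisfies $\langle\cdot,b\rangle\leqslant0$ on $K_\infty(Q)$. Let $a$ be the mean of $Q$. By Theorem 1, every neighbourhood of $Q$ meets $\mathcal L_{a+b}$, so the mean is discontinuous at $Q$.

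For the converse it suffices that each set $\{P:K_\infty(P)=\mathbb R^d,\ m_P(\vartheta)<c\}$ is open. Let $P$ belong to it and $D(P_n\|P)\to0$. Eventually $K_\infty(P_n)=\mathbb R^d$, by Lemma 1(i). Choose $t>0$ with $\Lambda_P(t\vartheta)<tc$. Then (2) gives $m_{P_n}(\vartheta)<c$ eventually. □

## 5. Iterated rI-closures of exponential families

Fix $\mathcal E=\mathcal E_\mu$ and a nonempty convex set $\Xi\subseteq dom(\Lambda)$. A pm in $cl_{rI}^k(\mathcal E_\Xi)$ is a $k$-fold iterated limit, in which every approximating pm may have its own face and its own space of integrable directions. We show that one face and one affine subspace per level suffice.

For a face $G$ of $G_0=cc(\mu)$ and an affine subspace $W\subseteq\mathbb R^d$, let $\mathcal E(G,W)$ be the set of members of $\mathcal E^G$ that have a parameter in $W$. A *chain* of length $k\geqslant0$ is a sequence $\sigma=(G_1,W_1;\dots;G_k,W_k)$, where $G_0\supseteq G_1\supseteq\dots\supseteq G_k$ are faces and the $W_l$ are nonempty affine subspaces. Writing $cl_v$ for closure in variation, define $\mathcal B_0=\mathcal E_\Xi$ and, for $1\leqslant l\leqslant k$,
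$$\mathcal A_l=\mathcal B_{l-1}\cap\mathcal E(G_{l-1},W_l),$$
$$\mathcal B_l=\{P\in\mathcal E(G_l,W_l)\cap cl_v(\mathcal A_l):\ lin(W_l)\subseteq M(P)\}.$$
Put $\mathcal B(\sigma)=\mathcal B_k$. By (F4) and (F5),
$$\mathcal B_l\subseteq cl_{rI}(\mathcal B_{l-1}).\tag{9}$$

A chain $\sigma$ is the *join* of a family of at least $d+1$ chains $\sigma^n$ of the same length if, for each $l$ and any $d+1$ distinct indices $n$, the faces $G_l^n$ intersect in $G_l$ and the subspaces $W_l^n$ affinely span $W_l$.

**Theorem 4.** *For each integer $k\geqslant0$, $cl_{rI}^k(\mathcal E_\Xi)$ is the union of the sets $\mathcal B(\sigma)$ over all chains $\sigma$ of length $k$.*

*Proof.* One inclusion follows from (9). The other is proved by induction, the case $k=0$ being trivial.

Let $P\in cl_{rI}^{k+1}(\mathcal E_\Xi)$. By (F3), $P=Q_{F,\theta}$ for some $F$ and $\theta$. By the induction hypothesis, there are chains $\sigma^n$ of length $k$ and pm's $P_n\in\mathcal B(\sigma^n)$ such that the divergences $D(P\|P_n)$ are finite and tend to $0$. By (F4), each $G_k^n$ contains $F$, and all parameters of $P_n$ lie in $W=\theta+M(P)$. Lemma 6 in the Appendix lets us pass to a subsequence of the chains that has a join $\sigma$. Clearly $F\subseteq G_k$.

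Let $p$ and $p_n$ be the densities of $P$ and $P_n$. Divide the subsequence into consecutive blocks $J$ of $(d+1)(d+2)$ terms. For each block, Lemma 7 in the Appendix provides convex weights $t_n$ such that the pm with density proportional to
$$g_J=1_{cl(G_k)}\prod_{n\in J}p_n^{t_n}$$
belongs to $\mathcal B(\sigma)$. This pm has a parameter in $W$.

On $cl(G_k)$, the function $g_J$ lies between the minimum and the maximum of the $p_n$, $n\in J$. Elsewhere $g_J=p=0$. Hence, by Pinsker's inequality,
$$\int|g_J-p|\,d\mu\leqslant\sum_{n\in J}\int|p_n-p|\,d\mu\to0$$
along the blocks. Thus $P$ is a variation limit of pm's in $\mathcal B(\sigma)\cap\mathcal E(G_k,W)$. Since $lin(W)=M(P)$, we have $P\in\mathcal B(\sigma;F,W)$. □

*Proof of Theorem 2.* Suppose $P\in cl_{rI}^k(\mathcal E_\Xi)\setminus cl_{rI}^{k-1}(\mathcal E_\Xi)$ for an integer $k\geqslant1$. It suffices to bound $k$. By Theorem 4, $P\in\mathcal B(\sigma)$ for a chain of length $k$.

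Put $Z_l=lin(G_l)^\perp$, so that $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_k$. Replacing each $W_l$ by $W_l+Z_l$ can only enlarge the sets $\mathcal B_l$, because the functions $\langle\tau,\cdot\rangle$, $\tau\in Z_l$, are constant on $cl(G_l)$. We may therefore assume $Z_l\subseteq lin(W_l)$.

Let $U_0$ be any affine subspace containing $\Xi$, and put $U_l=U_{l-1}\cap W_l$. Starting from $\mathcal B_0\subseteq\mathcal E(G_0,U_0)$, we claim inductively that
$$\mathcal A_l\subseteq\mathcal E(G_{l-1},U_l),\qquad\mathcal B_l\subseteq\mathcal E(G_l,U_l).\tag{10}$$
A member of $\mathcal A_l$ has some parameter in $U_{l-1}$. All its parameters lie in $W_l$, since $Z_{l-1}\subseteq lin(W_l)$. This gives the first inclusion. The second follows from (F5), as $U_l+Z_l$ is closed. In particular, all $U_l$ are nonempty.

Suppose $U_l=U_{l+1}$ for some $1\leqslant l<k$. By (10), the members of $\mathcal A_l$ then have parameters in $W_{l+1}$. As $\mathcal B_{l+1}\subseteq cl_v(\mathcal B_l)\subseteq cl_v(\mathcal A_l)$, (F4) and (F5) give $\mathcal B_{l+1}\subseteq cl_{rI}(\mathcal B_{l-1})$. Together with (9), this puts $P$ in $cl_{rI}^{k-1}(\mathcal E_\Xi)$, a contradiction. Consequently
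$$\dim U_k\leqslant\dim U_0-(k-1).\tag{11}$$
Further,
$$lin(U_k)\not\subseteq Z_{k-1}.\tag{12}$$
Otherwise $\mathcal A_k$ would consist of a single pm by (10). That pm would be $P$, and then $P\in\mathcal B_{k-1}$, again a contradiction.

By (12), $\dim U_k\geqslant1$. Taking for $U_0$ the affine hull of $\Xi$, we get $k\leqslant\dim\Xi$ from (11). This proves (i).

For the full family take $U_0=\mathbb R^d$, and suppose $k\geqslant2$. The face $G_1$ is proper, since otherwise $\mathcal B_1\subseteq\mathcal E$ and $P\in cl_{rI}^{k-1}(\mathcal E)$. Hence $Z_1\neq\{0\}$. As $Z_1$ is contained both in $lin(U_k)$ and in $Z_{k-1}$, (12) gives $\dim U_k\geqslant2$. Now (11) yields $k\leqslant d-1$, proving (ii).

The bounds are attained in Examples 2 and 3. □

## 6. Examples

The standard basis vectors are denoted by $u_1,u_2,\dots$.

**Example 1.** Let $a=0$ and fix $j\geqslant2$. We construct a pm $Q$ on $\mathbb R^d$ that lies in the I-closed hull of $\mathcal L_0$ but not in $\mathcal L^{\omega\cdot(d-1)+j}$. As $j$ is arbitrary, the I-order is at least $\omega\cdot d$.

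Let $\rho_k$ be the pm on the positive integers $r$ with masses proportional to $1/e_k(r^2)$. For each $t>0$,
$$\int e_k(tr)\,d\rho_k<\infty,\qquad\int e_{k+1}(tr)\,d\rho_k=\infty.\tag{13}$$
Indeed, for large $r$ we have $e_k(tr)/e_k(r^2)\leqslant e^{tr-r^2}$ and $e_{k+1}(tr)\geqslant e_k(r^2)$.

For $1\leqslant p\leqslant d$ and $k\geqslant j$, let $R_{p,k}$ be the image of $\rho_k$ under
$$r\mapsto r(ku_p-u_1)-r^2(u_{p+1}+\dots+u_d).$$
Let $S_p$ be the image of $\rho_j$ under $r\mapsto-ru_p$. Call all these pm's *components*. Let $O_p$ be the cone generated by $u_1,\dots,u_p$. For $2\leqslant p\leqslant d$ and $l\geqslant1$, let $T_{p,l}$ be the set of rational $\vartheta\in O_p$ with $0<l\vartheta_p\leqslant\vartheta_1$.

If $\vartheta\in T_{p,l}$, then $e_l(\langle\vartheta,x\rangle)$ is integrable under every component. In fact, $\langle\vartheta,x\rangle$ is bounded above under all components except possibly $R_{p,k}$ with $k>l$. There it is linear in $r$, and (13) applies. Likewise, $e_j(\langle u_1,x\rangle)$ is integrable under every component.

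Only countably many functions are involved. By a diagonal choice of positive weights, some mixture of all the components makes each of them integrable. Let $Q$ be the average of this mixture and the point mass at $-su_1$, with $s$ so large that $m_Q(u_1)<0$.

We have $T_{p,l}\subseteq O_p\cap K_l(Q)$ and $O_{p-1}\subseteq cl(T_{p,l})$ for all $l$. By induction on $i$, it follows that $O_{d-i}\subseteq N_i(Q)$ for $0\leqslant i<d$. Thus $u_1\in N_{d-1}(Q)\cap K_j(Q)$, and Theorem 3(i) gives $Q\notin\mathcal L^{\omega\cdot(d-1)+j}$.

On the other hand, $K_\infty(Q)=\{0\}$. A vector with $\vartheta_p<0$ is excluded by $S_p$ and (13). A nonnegative vector whose last nonzero coordinate is $\vartheta_p$ is excluded by $R_{p,k}$ as soon as $k\vartheta_p>\vartheta_1$. Hence $Q$ belongs to the hull $\mathcal M$.

**Example 2.** Define sequences by $f_1(n)=n$, $f_2(n)=n^2$ and $f_{p+2}=\exp\sqrt{f_pf_{p+1}}$. Induction on $p$ shows that, as $n\to\infty$,
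$$f_p=o(f_{p+1}),\qquad\ln f_{p+1}=o(f_p),\qquad f_p=o(\ln f_{p+2}).\tag{14}$$
For $m\geqslant1$, let $\nu$ give mass $n^{-3}$ to the point $(f_1(n),\dots,f_m(n))\in\mathbb R^m$, $n\geqslant1$. By (14), $\nu$ is not concentrated on a hyperplane, so each member of $\mathcal E_\nu$ has a unique parameter. Let $\Xi$ be the open negative orthant and $\mathcal F=\{Q_\vartheta:\vartheta\in\Xi\}$. We claim that
$$Q_0\in cl_{rI}^m(\mathcal F)\setminus cl_{rI}^{m-1}(\mathcal F).$$

Let $V_p$ be the span of $u_1,\dots,u_p$, and let $\Xi_p$ consist of the vectors in $V_p$ whose first $p$ coordinates are negative. Thus $\Xi_0=\{0\}$ and $\Xi_m=\Xi$. For $\vartheta\in\Xi_p$, $p<m$, we have $u_{p+1}\in M(Q_\vartheta)$. This follows from the second relation in (14) if $p\geqslant1$, and from $\sum n^{-2}<\infty$ if $p=0$. As $t\downarrow0$, the pm $Q_{\vartheta-tu_{p+1}}$ tends to $Q_\vartheta$ in variation. By (F4) and (F5), $Q_\vartheta$ therefore lies in the rI-closure of $\{Q_\tau:\tau\in\Xi_{p+1}\}$. Hence $Q_0\in cl_{rI}^m(\mathcal F)$.

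Next, every $\vartheta\in V_p\cap dom(\Lambda_\nu)$, $p<m$, satisfies $M(Q_\vartheta)\subseteq V_{p+1}$. Indeed, for $\tau\notin V_{p+1}$, the value of $|\langle\tau,x\rangle|$ at the $n$-th point is eventually at least a positive multiple of $f_{p+2}(n)$. This is not $Q_\vartheta$-integrable, by the third relation in (14) if $p\geqslant1$, and by $\sum n^{-1}=\infty$ if $p=0$.

If $Q_0\in cl_{rI}^k(\mathcal F)$, there are pm's in $ext(\mathcal E_\nu)$ with
$$P_0=Q_0,\qquad P_k\in\mathcal F,\qquad D(P_l\|P_{l+1})<\infty\quad(0\leqslant l<k).\tag{15}$$
By (F4) they all belong to $\mathcal E_\nu$, and inductively the parameter of $P_l$ lies in $V_l$ for $l\leqslant\min\{k,m\}$. Since $\Xi$ misses $V_{m-1}$, necessarily $k\geqslant m$. Thus $\mathcal F$ has rI-order $m=\dim\Xi$.

**Example 3.** For $d=1$, the Bernoulli family is not rI-closed, so its order is $1$.

For $d=m+1\geqslant2$, identify the space $\mathbb R^m$ of Example 2 with the hyperplane $Y=\{x_d=0\}$. Add to $\nu$ the $m$-dimensional Lebesgue measure on $(0,\infty)^m\times\{1\}$. The function $e^{\langle(\vartheta,s),x\rangle}$ is integrable with respect to the sum exactly when $\vartheta\in\Xi$. The resulting pm's $Q_{(\vartheta,s)}$, $\vartheta\in\Xi$, $s\in\mathbb R$, form a full exponential family $\mathcal E$, based on any one of them.

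For $P$ concentrated on $Y$,
$$D(P\|Q_{(\vartheta,s)})=D(P\|Q_\vartheta)-\ln Q_{(\vartheta,s)}(Y),$$
and the last term vanishes as $s\to-\infty$. Hence $cl_{rI}(\mathcal F)\subseteq cl_{rI}(\mathcal E)$, and so $Q_0\in cl_{rI}^m(\mathcal E)$.

If $Q_0\in cl_{rI}^k(\mathcal E)$, there are pm's $Q_0=P_0,P_1,\dots,P_k$ in $ext(\mathcal E)$ with $P_k\in\mathcal E$ and all $D(P_l\|P_{l+1})$ finite. They all dominate $\nu$. Conditioning on $Y$ keeps these divergences finite and produces members of $\mathcal E_\nu$ that satisfy (15). Thus $k\geqslant m$, and $\mathcal E$ has rI-order $d-1$.

## 7. More general families

Let $f$ be a measurable mapping of an arbitrary measurable space into $\mathbb R^d$, and write $Q_f$ for the image of a measure $Q$. For any set $\mathcal S$ of pm's on $\mathbb R^d$,
$$D(\{P:P_f\in\mathcal S\}\,\|\,Q)=D(\mathcal S\|Q_f).$$
Indeed, taking images does not increase divergence, and each $\tilde P\ll Q_f$ lifts without change of divergence to the pm with $Q$-density $(d\tilde P/dQ_f)\circ f$, as in [5, Section 8]. For $\mathcal L_{a,f}=\{P:\int f\,dP=a\}$, induction gives
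$$cl_I^\alpha(\mathcal L_{a,f})=\{Q:Q_f\in cl_I^\alpha(\mathcal L_a)\}.$$
Thus Theorem 3 describes these closures, and the I-order of $\mathcal L_{a,f}$ is at most $\omega\cdot d$. It can be smaller; for bounded $f$ it is $0$.

Similarly, for a finite nonzero measure $\mu$, the pm's whose $\mu$-densities are functions of $f$ form a variation closed, hence rI-closed, set. The mapping $Q\mapsto Q_f$ sends this set bijectively onto the pm's dominated by $\mu_f$, and it preserves divergence. The upper bounds of Theorem 2 therefore hold for exponential families with any $d$-dimensional directional statistic.

## Appendix

The notation is that of Section 5.

**Lemma 6.** *Every sequence of chains of length $k$ whose faces all contain a fixed face $F$ has an infinite subsequence that has a join.*

*Proof.* The required properties pass to subsequences, so the $2k$ entries of the chains can be treated in turn.

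Given affine subspaces $W^n$, let $W$ have the least dimension among the affine subspaces that contain $W^n$ for infinitely many $n$. Select terms $W^n\subseteq W$ successively, so that each is contained in no proper subspace of $W$ spanned by previously selected terms. By minimality, this excludes only finitely many indices at each step. When any $d+1$ selected terms are taken in order, each raises the dimension of their span until the span is $W$. Hence they span $W$.

Given faces $G^n$, let $G$ have the greatest dimension among the faces contained in $G^n$ for infinitely many $n$; the face $F$ is one such. Select terms $G^n\supseteq G$ successively, so that each contains no intersection of previously selected terms other than $G$. Such an intersection is a face of larger dimension than $G$, so again only finitely many indices are excluded. When any $d+1$ selected terms are taken in order, each lowers the dimension of their intersection until it is $G$.

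Finally, $G_l\subseteq G_{l-1}$ follows by intersecting the inclusions $G_l^n\subseteq G_{l-1}^n$ over $d+1$ indices. □

The next proof uses Rado's centerpoint theorem [11]: for any $r$ points in $\mathbb R^s$, counted with multiplicity, there is a point of their convex hull such that every closed half-space containing it contains at least $r/(s+1)$ of them.

**Lemma 7.** *Let $r=(d+1)(d+2)$, and let $\sigma$ be the join of chains $\sigma^1,\dots,\sigma^r$ of length $k$. Let $P_n\in\mathcal B(\sigma^n)$ have densities $p_n$, and let $p^\sharp(x)$ be the $(d+1)$-th largest of $p_1(x),\dots,p_r(x)$. Then there are convex weights $t_1,\dots,t_r$ such that*
$$g=1_{cl(G_k)}\prod_{n=1}^rp_n^{t_n}$$
*satisfies $g\leqslant p^\sharp$ $\mu$-a.e., and the pm $P$ with density $g/\int g\,d\mu$ belongs to $\mathcal B(\sigma)$.*

*Proof.* All $p_n$ are positive on $cl(G_k)$, a set of positive measure. Hence, for any convex weights, $0<\int g\,d\mu\leqslant1$ and
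$$P=Q_{G_k,\vartheta},\qquad\vartheta=\sum_nt_n\vartheta_n,\tag{16}$$
where $\vartheta_n$ is any parameter of $P_n$. We use induction on $k$.

For $k=0$ take $\vartheta_n\in\Xi$. Let $(\vartheta,\lambda)=\sum t_n(\vartheta_n,\Lambda(\vartheta_n))$ be a centerpoint of the $r$ points $(\vartheta_n,\Lambda(\vartheta_n))\in\mathbb R^{d+1}$. For each $x$, the half-space
$$\{(\tau,s):\langle\tau,x\rangle-s\geqslant\langle\vartheta,x\rangle-\lambda\}$$
contains at least $d+1$ of these points. This gives $g\leqslant p^\sharp$. By convexity of $\Xi$, $P\in\mathcal E_\Xi$.

Let $k\geqslant1$. Each $P_n$ is the variation limit, as $m\to\infty$, of pm's $P_{n,m}$ in the set $\mathcal A_k$ of the chain $\sigma^n$. Denote their densities by $p_{n,m}$. For each $m$, apply the induction hypothesis to $P_{1,m},\dots,P_{r,m}$ and the chains with their last pair deleted. It gives weights $t_{n,m}$ and a function $g_m\leqslant p_m^\sharp$ whose normalization belongs to the set $\mathcal B_{k-1}$ of the chain $\sigma$. The pm's $P_{n,m}$ have parameters in $W_k^n\subseteq W_k$. By (16), the normalization of $g_m$ therefore belongs to the set $\mathcal A_k$ of $\sigma$.

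Along a subsequence, $t_{n,m}\to t_n$ and $p_{n,m}\to p_n$ a.e. for each $n$. Define $g$ with these weights. Then $p_m^\sharp\to p^\sharp$ a.e., and $g_m\to g$ a.e. on $cl(G_k)$. By (F1) and the definition of a join, any $d+1$ of the sets $cl(G_k^n)$ intersect in $cl(G_k)$ up to a null set. Hence $p^\sharp=0$ a.e. outside $cl(G_k)$, and $g_m\to0=g$ there as well. In particular, $g\leqslant p^\sharp$ a.e.

The functions $g_m$ are bounded by the sums $\sum_np_{n,m}$, which converge in $L_1(\mu)$. Thus $g_m\to g$ in $L_1(\mu)$, and $P\in cl_v(\mathcal A_k)$. Choosing $\vartheta_n\in W_k^n$ in (16), we also get $P\in\mathcal E(G_k,W_k)$.

It remains to show that $lin(W_k)\subseteq M(P)$. Since $g\leqslant p^\sharp$, the pm $P$ is concentrated on the union of the finitely many sets
$$X_J=\{x:0<g(x)\leqslant p_n(x)\text{ for all }n\in J\},\qquad|J|=d+1.$$
Fix $J$, an index $n\in J$, and $\tau\in W_k^n$. The function $\langle\tau-\vartheta_n,x\rangle$ is $P_n$-integrable, hence $P$-integrable over $X_J$. On $X_J$, the function $\langle\vartheta_n-\vartheta,x\rangle$ differs from $\ln(p_n/g)$ by a constant, and $0\leqslant g\ln(p_n/g)\leqslant p_n$. So it too is $P$-integrable over $X_J$.

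The affine set of those $\tau$ for which $\langle\tau-\vartheta,x\rangle$ is $P$-integrable over $X_J$ thus contains $W_k^n$ for all $n\in J$. It therefore contains their span $W_k$. Summing over $J$ gives $lin(W_k)\subseteq M(P)$, and so $P\in\mathcal B(\sigma)$. □
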